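# A SHORT PROOF OF THE INVARIANCE PRINCIPLES FOR DISTRIBUTED PARAMETER IDENTIFICATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Fitzpatrick (1992) stated weak and strong invariance principles for least squares estimators computed from an approximate model. We give a short common proof of corrected forms of both, for i.i.d. noise with finite variance, a convergent design, and models with two jointly continuous parameter derivatives. Beyond basic probability, it uses only the scalar Skorohod imbedding and Sobolev's inequality. Examples show that the corrections are necessary. The weak principle for the estimators needs a factor $t$. The strong principle needs an extra error term, which is negligible under a mild condition on the model approximation.

**Key words:** identification, nonlinear least squares, invariance principle, Skorohod imbedding.

## 1. Introduction

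The coefficients of a partial differential equation can seldom be measured directly. They are usually estimated by fitting a numerical solution to noisy data.

EXAMPLE. The temperature of a rod satisfies $u_t=(\kappa(z,q)u_z)_z$, where the conductivity depends on an unknown vector $q$. One takes $n$ readings and fits to them, by least squares, the output of a solver with $N$ nodes. The error of the estimate depends on both $n$ and $N$.

Consistency and asymptotic normality of such estimates were studied by Banks and Fitzpatrick (1990). Yin and Fitzpatrick (1992), cited below as YF, went on to weak and strong invariance principles. Their argument rests on the earlier consistency theorems, the martingale functional central limit theorem in Ethier and Kurtz (1986), and an almost sure invariance principle of Philipp and Stout (1975). We know of no later proof in this setting. General approximation theorems for random vectors, such as those of Berkes and Philipp (1979), address only the linear part of the problem.

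Our proof uses none of these results, and no form of the central limit theorem. An exact identity expresses the estimation error through a weighted sum of the noise. Sobolev's inequality controls this sum uniformly in the parameter. The weights are then rounded to finitely many values, which leaves finitely many scalar random walks to be imbedded in Brownian motions. The same moment bounds give both invariance principles.

We work under the assumptions of YF, with their smoothness condition understood jointly in the design point and the parameter. Two of their statements are false as printed, so we list what is proved.

- Their Theorem 3.5, the weak principle for the weighted sums, is proved as stated.
- Their Theorem 3.6, the weak principle for the estimators, is proved after a missing factor $t$ is restored.
- Their Theorem 4.4, the strong principle, fails for some sequences $N=N_n\to\infty$. We prove it with one extra error term, and without their moment of order $2+\delta$. The printed conclusion follows under condition (4.3) below, in which $o$ cannot be replaced by $O$.

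Their Theorem 4.2 and Corollary 4.3, intermediate steps with a power rate, are neither used nor claimed here.

The individual devices are known. The consistency argument follows Jennrich (1969), and the supermartingale in Lemma 3.1 is from Bercu and Touati (2008). Sobolev's inequality is a familiar tool for statistical random fields; see Yoshida (2011). The treatment of each scalar walk is that of Strassen (1964). Reduction to finitely many variables and piecing together of couplings go back to Major (1976), Philipp (1979), and Dudley and Philipp (1983).

Section 2 describes the problem and linearizes it. Sections 3 and 4 treat the weak and the strong principle, respectively.

Throughout, a prime denotes transposition, $\partial$ is differentiation in $q$, $\|\cdot\|_p$ is the $L^p(P)$ norm, and "w.p.1" abbreviates "with probability one". The letter $K$ denotes nonrandom constants that depend only on the data of the problem, and never on $n,N,p,\delta,\eta$ or $\gamma$.

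## 2. The least squares problem

Let $X\subset\mathbf R^d$ and $Q_{ad}\subset Q\subset\mathbf R^r$, with $X$ and $Q_{ad}$ compact. The observations are $Y_k=g(x_k)+\varepsilon_k$, at nonrandom points $x_k\in X$. The model $f(x,q)$ is available through approximations $f^N(x,q)$. Put

$$J_n^N(q)=\frac1n\sum_{k\le n}\big(Y_k-f^N(x_k,q)\big)^2,\qquad 
J_n^{0,N}(q)=\sigma^2+\frac1n\sum_{k\le n}\big(g(x_k)-f^N(x_k,q)\big)^2 .$$

Let $q_n^N$ and $q_n^{0,N}$ minimize these functions over $Q_{ad}$, the former being a Borel function of the observations. The following conditions are in force throughout.

**(A1)** The $\varepsilon_k$ are i.i.d., with mean $0$ and variance $\sigma^2<\infty$.

**(A2)** The function $g$ is continuous. The functions $f,f^N$ and their first two $q$-derivatives are continuous on $X\times Q$. Moreover, $f^N\to f$ and $\partial^2f^N\to\partial^2f$ uniformly on compact subsets of $X\times Q$.

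**(A3)** There is a probability measure $\mu$ such that $n^{-1}\sum_{k\le n}h(x_k)\to\int h\,d\mu$ for all $h\in C(X)$.

**(A4)** The function $J^*(q)=\sigma^2+\int(g-f(\cdot,q))^2d\mu$ has a unique minimizer $q^*$ in $Q_{ad}$, and $q^*$ is an interior point of $Q_{ad}$. With $a(x)=\partial f(x,q^*)$, the matrices
$$\mathcal T=\partial^2J^*(q^*),\qquad V=\sigma^2\int aa'\,d\mu$$
are positive definite.

REMARK. YF state differentiability for each fixed $x$. They use joint continuity tacitly, when they apply (A3) to the derivatives and pass to the limit in the Hessian.

Let $B_\delta$ be the closed ball of radius $\delta$ about $q^*$. Fix $\delta_0\in(0,1]$ with $B_{2\delta_0}\subset Q_{ad}$, write $B=B_{\delta_0}$, and define

$$\rho_N=\sup_{X\times B}\big(|\partial f^N-\partial f|+|\partial^2f^N-\partial^2f|\big).$$

Taylor's formula gives $\sup_B|\partial u|\le K\sup_{B_{2\delta_0}}(|u|+|\partial^2u|)$ for every $C^2$ function $u$. Hence $\rho_N\to0$ by (A2).

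The relevant sums are

$$F_n(q)=\sum_{k\le n}\partial f(x_k,q)\varepsilon_k,\qquad F_n^N(q)=\sum_{k\le n}\partial f^N(x_k,q)\varepsilon_k,\qquad S_n=F_n(q^*).$$

The remainders will be bounded by

$$U_n^\delta=\delta|S_n|+\sup_{B_\delta}|F_n-S_n|,\qquad G_n^N=\sup_B|F_n^N-F_n| .$$

**Theorem 2.1.** *For each $\delta\in(0,\delta_0]$ there is a random integer $m_\delta$, finite w.p.1, such that for all $n,N\ge m_\delta$ we have $q_n^N,q_n^{0,N}\in B_\delta$ and*

$$\big|n(q_n^N-q_n^{0,N})-2\mathcal T^{-1}S_n\big|\le K\,(U_n^\delta+G_n^N).\tag{2.1}$$

*Proof.* Consider the linear functionals on $C(X)$

$$h\mapsto\frac1n\sum_{k\le n}h(x_k)-\int h\,d\mu,\qquad h\mapsto\frac1n\sum_{k\le n}h(x_k)\varepsilon_k .$$

By (A3) and Kolmogorov's strong laws, w.p.1 their norms are bounded and they tend to $0$ on a countable dense set. So they tend to $0$ uniformly on compact subsets of $C(X)$. Now

$$J_n^N(q)=J_n^{0,N}(q)+\frac1n\sum_{k\le n}(\varepsilon_k^2-\sigma^2)+\frac2n\sum_{k\le n}\big(g(x_k)-f^N(x_k,q)\big)\varepsilon_k.\tag{2.2}$$

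By (A2) and $\rho_N\to0$, it follows that w.p.1, as $n,N\to\infty$, both $J_n^N$ and $J_n^{0,N}$ tend to $J^*$ uniformly on $Q_{ad}$, and $\partial^2J_n^{0,N}\to\partial^2J^*$ uniformly on $B$. By (A4), both minimizers tend to $q^*$.

For large $n,N$ the minimizers are therefore stationary points. Differentiating (2.2), we get

$$\frac2nF_n^N(q_n^N)=\partial J_n^{0,N}(q_n^N)-\partial J_n^{0,N}(q_n^{0,N})=H\,(q_n^N-q_n^{0,N}).$$

Here $H$ is the average of $\partial^2J_n^{0,N}$ over the segment joining the two minimizers, so $H\to\mathcal T$. Consequently,

$$n(q_n^N-q_n^{0,N})-2\mathcal T^{-1}S_n=2H^{-1}\big(F_n^N(q_n^N)-S_n\big)+2(H^{-1}-\mathcal T^{-1})S_n .$$

This gives (2.1) once both minimizers lie in $B_\delta$ and $|H^{-1}-\mathcal T^{-1}|\le\delta$. ∎

## 3. The weak invariance principle

One kind of estimate serves for both principles. Put $p_0=r+3$. For a sequence of random vectors, write $Z_n\preceq c$ if there are events $E_n$, which w.p.1 occur for all large $n$, such that

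$$\Big\|\mathbf 1_{E_n}\max_{m\le n}|Z_m|\Big\|_p\le c\sqrt{pn}\qquad\text{for all }n\ge1,\ p\ge p_0 .\tag{3.1}$$

Such bounds can be added, by intersecting the events. Also $P(E_n^c)\to0$, and Markov's inequality gives

$$P\Big(\max_{m\le n}|Z_m|>y\sqrt n\Big)\le P(E_n^c)+Kc/y .\tag{3.2}$$

In the next two lemmas the events are $\Omega_n=\{\sum_{k\le n}\varepsilon_k^2\le2\sigma^2n\}$. By the strong law, they occur for all large $n$ w.p.1.

**Lemma 3.1.** *If the $c_k$ are nonrandom scalars, $r$-vectors or $r\times r$ matrices with $|c_k|\le c$, then $\sum_{k\le n}c_k\varepsilon_k\preceq Kc$.*

*Proof.* It suffices to treat scalars, with $c>0$. Since $\cosh y\le e^{y^2/2}$,

$$e^{y-y^2/2}\le2-e^{-y-y^2/2}\le1+y+y^2/2 .$$

Thus $Ee^{\xi-\xi^2/2}\le e^{E\xi^2/2}$ whenever $E\xi=0$. For real $\lambda$, it follows that

$$\exp\sum_{k\le m}\Big(\lambda c_k\varepsilon_k-\tfrac12\lambda^2c_k^2(\varepsilon_k^2+\sigma^2)\Big),\qquad m\ge0,$$

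is a positive supermartingale starting at $1$. On $\Omega_n$, for $m\le n$, the subtracted terms total at most $\frac32\lambda^2c^2\sigma^2n$. The maximal inequality, with $\lambda=\pm y/(3c^2\sigma^2n)$, yields

$$P\Big(\Omega_n\cap\Big\{\max_{m\le n}\Big|\sum_{k\le m}c_k\varepsilon_k\Big|>y\Big\}\Big)\le2\exp\Big(-\frac{y^2}{6c^2\sigma^2n}\Big).$$

Integrating against $py^{p-1}dy$ gives (3.1). ∎

We recall Sobolev's inequality (Adams, 1975, Theorem 5.4), rescaled from the unit ball. If $\nu$ is the uniform probability on $B_\delta$, $u\in C^1(B_\delta)$ and $p=p_0>r$, then

$$\sup_{B_\delta}|u|\le K\big(\|u\|_{L^p(\nu)}+\delta\|\partial u\|_{L^p(\nu)}\big).\tag{3.3}$$

By Jensen's inequality, the same $K$ works for all $p\ge p_0$.

**Lemma 3.2.** *For $0<\delta\le\delta_0$ and all $N$, we have $U_n^\delta\preceq K\delta$ and $G_n^N\preceq K\rho_N$.*

*Proof.* Let $u_m(q)=\sum_{k\le m}h(x_k,q)\varepsilon_k$, where $h$ and $\partial h$ are continuous on $X\times B_\delta$. By (3.3),

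$$\max_{m\le n}\sup_{B_\delta}|u_m|\le K\Big\|\max_{m\le n}|u_m|\Big\|_{L^p(\nu)}+K\delta\Big\|\max_{m\le n}|\partial u_m|\Big\|_{L^p(\nu)} .$$

Multiply by $\mathbf 1_{\Omega_n}$ and take $L^p(P)$ norms. Fubini's theorem and Lemma 3.1, applied at each fixed $q$, give

$$\sup_{B_\delta}|u_n|\preceq K\big(\sup|h|+\delta\sup|\partial h|\big).$$

For $U_n^\delta$, take $h=\partial f-a$, which is bounded by $K\delta$, and note that $S_n\preceq K$ by Lemma 3.1. For $G_n^N$, take $h=\partial f^N-\partial f$ and $\delta=\delta_0$. ∎

We also recall the Skorohod imbedding (Breiman, 1968, Chapter 13). Under (A1), some probability space carries a standard scalar Brownian motion $\beta$ and random times $0=\tau(0)\le\tau(1)\le\cdots$ with two properties. The increments of $\tau$ are i.i.d. with mean $\sigma^2$, and the sequence $\{\beta(\tau(i))-\beta(\tau(i-1))\}$ has the law of $\{\varepsilon_i\}$.

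By a *coupling* we mean a probability space carrying a copy of $\{\varepsilon_k\}$ and an $\mathbf R^r$-valued Brownian motion $W$ with covariance matrix $V$. The sums and estimators are computed from this copy, so their joint law is unchanged.

**Lemma 3.3.** *For each $\eta>0$ there is a coupling in which $S_n-W(n)\preceq K\eta$.*

*Proof.* Cover $X$ by finitely many small balls whose boundaries are $\mu$-null, and make them disjoint. This gives a partition $X_1,\dots,X_L$. Put $\mu_l=\mu(X_l)$, and let $n_l(m)$ count the $k\le m$ with $x_k\in X_l$. By (A3) and the portmanteau theorem, $n_l(m)/m\to\mu_l$.

Let $c_l$ be a value of $a$ on $X_l$, and set

$$\tilde V=\sigma^2\sum_l\mu_lc_lc_l',\qquad b_l=V^{1/2}\tilde V^{-1/2}c_l .$$

As the balls shrink, $\tilde V\to V$. For a fine enough partition, therefore,

$$|a-b_l|\le\eta\ \text{ on }X_l,\qquad \sigma^2\sum_l\mu_lb_lb_l'=V .$$

Take independent copies $(\beta_l,\tau_l)$ of the imbedding, one for each cell. If $x_k$ is the $i$-th design point in $X_l$, put $l(k)=l$ and $\varepsilon_k=\beta_l(\tau_l(i))-\beta_l(\tau_l(i-1))$. Define

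$$W(t)=\sum_lb_l\,\beta_l(\sigma^2\mu_lt).$$

This is a coupling. With $\theta_l(m)=\tau_l(n_l(m))$,

$$S_m-W(m)=\sum_{k\le m}\big(a(x_k)-b_{l(k)}\big)\varepsilon_k+\sum_lb_l\big[\beta_l(\theta_l(m))-\beta_l(\sigma^2\mu_lm)\big].$$

The first sum is $\preceq K\eta$ by Lemma 3.1.

Fix $l$ and $\gamma\in(0,1)$. The strong law gives $\theta_l(m)=\sigma^2\mu_lm+o(m)$ w.p.1, also when $\mu_l=0$. So w.p.1 the events

$$E_n=\Big\{\max_{m\le n}|\theta_l(m)-\sigma^2\mu_lm|\le\gamma n\Big\}$$

occur for all large $n$. On $E_n$, for $m\le n$, the two times in the $l$-th bracket lie in a common interval $[(i-1)^+\gamma n,(i+2)\gamma n]$, for some integer $0\le i\le\sigma^2/\gamma$.

Let $w_i$ be the oscillation of $\beta_l$ on this interval. The reflection principle gives $\|w_i\|_p\le K\sqrt{p\gamma n}$. Since $\max_iw_i^p\le\sum_iw_i^p$ and $p\ge4$,

$$\|\max_iw_i\|_p\le K\gamma^{-1/p}\sqrt{p\gamma n}\le K\gamma^{1/4}\sqrt{pn}.$$

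Each bracket is thus $\preceq K\gamma^{1/4}$. Choose $\gamma$ so that $\gamma^{1/4}\sum_l|b_l|\le\eta$. ∎

Now let $N=N_n\to\infty$ be arbitrary, and define

$$M_n(t)=\frac1{\sqrt n}F_{[nt]}\big(q_{[nt]}^{0,N}\big),\qquad Q_n(t)=\frac{[nt]}{\sqrt n}\big(q_{[nt]}^N-q_{[nt]}^{0,N}\big).$$

Both are taken to be $0$ when $nt<1$. The space $D^r[0,\infty)$ of right continuous paths with left limits carries the Skorohod topology.

**Theorem 3.4.** *Under* (A1)–(A4), *$M_n$ converges weakly in $D^r[0,\infty)$ to a Brownian motion $M$ with covariance matrix $V$, and $Q_n$ converges weakly to $2\mathcal T^{-1}M$.*

*Proof.* Fix an integer $t_0\ge1$ and $\delta\in(0,\delta_0]$. Use the coupling of Lemma 3.3 with $\eta=\delta$. The process $W_n(t)=n^{-1/2}W(nt)$ has the law of $M$. If $m=[nt]$ and $N$ are both at least $m_\delta$, Theorem 2.1 gives

$$|M_n(t)-W_n(m/n)|+|Q_n(t)-2\mathcal T^{-1}W_n(m/n)|\le\frac K{\sqrt n}\big(U_m^\delta+G_m^N+|S_m-W(m)|\big).$$

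For $m<m_\delta$, compactness of $X\times Q_{ad}$ bounds the left side by $n^{-1/2}$ times a finite random variable that does not depend on $n$. By continuity of Brownian paths, $\sup_{t\le t_0}|W_n(t)-W_n([nt]/n)|\to0$ in probability. Hence Lemmas 3.2 and 3.3, with (3.2) and $\rho_N\to0$, give for each $y>0$

$$\limsup_nP\Big(\sup_{t\le t_0}\big(|M_n(t)-W_n(t)|+|Q_n(t)-2\mathcal T^{-1}W_n(t)|\big)>y\Big)\le K\sqrt{t_0}\,\delta/y .$$

The laws of $(M_n,Q_n)$ and of $W_n$ do not depend on $\delta$. Since $\delta$, $y$ and $t_0$ are arbitrary, the theorem follows. ∎

REMARK. Theorem 3.6 of YF has $\sqrt n$ in place of $[nt]/\sqrt n$. That normalization fails even for the sample mean. If $f^N=f=q$ and $g=0$, the limit law at time $t$ is then $N(0,\sigma^2/t)$, and not $N(0,\sigma^2t)$.

## 4. The strong invariance theorem

Write $\phi(t)=(t\log\log t)^{1/2}$ for $t\ge3$. We first read (3.1) as an almost sure bound.

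**Lemma 4.1.** *Suppose that $Z_n^N\preceq c_N$ for $N=1,2,\dots$, with the same events $E_n$ for all $N$. Then w.p.1, for all large $n$ and all $N$,*

$$|Z_n^N|\le8c_N\sqrt{n\log(N\log n)} .$$

*In particular, $Z_n\preceq c$ implies $\limsup_n|Z_n|/\phi(n)\le8c$ w.p.1.*

*Proof.* For large $j$, take $p=2\log(Nj)$ in (3.1). By Markov's inequality,

$$P\Big(E_{2^j}\cap\Big\{\max_{m\le2^j}|Z_m^N|>e\,c_N\sqrt{p\,2^j}\Big\}\Big)\le e^{-p}=(Nj)^{-2}.$$

This is summable over $(j,N)$, so w.p.1 only finitely many of these events occur. For large $n$ with $2^{j-1}<n\le2^j$, we have $p\,2^j\le8n\log(N\log n)$. Finally, $e\sqrt8<8$. ∎

**Lemma 4.2.** *There is a coupling in which $S_n-W(n)=o(\phi(n))$ w.p.1.*

*Proof.* By Lemmas 3.3 and 4.1, there are independent couplings, indexed by $i\ge0$, whose errors $D_n^i=S_n^i-W^i(n)$ satisfy $\limsup_n|D_n^i|/\phi(n)<2^{-i}$ w.p.1. Put $n_0=0$, and choose integers $3\le n_1<n_2<\cdots$ with

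$$P\big(|D_n^i|>2^{-i}\phi(n)\text{ for some }n\ge n_i\big)\le2^{-i},\qquad i\ge1.$$

On the time interval $(n_i,n_{i+1}]$, take the $\varepsilon_k$ and the increments of $W$ from the $i$-th coupling. By independence, the result is again a coupling, and

$$S_n-W(n)=\sum_{i\ge0}\big(D^i_{n\wedge n_{i+1}}-D^i_{n\wedge n_i}\big).$$

Each term is bounded in $n$. By the Borel–Cantelli lemma, w.p.1 for all large $i$, the $i$-th term has norm at most $2^{1-i}\phi(n)$ for every $n\ge3$. Hence $\limsup_n|S_n-W(n)|/\phi(n)\le\sum_{i\ge I}2^{1-i}$ for all large $I$. ∎

**Theorem 4.3.** *Under* (A1)–(A4) *there is a coupling in which the following holds w.p.1. For every $\gamma>0$ and all sufficiently large $t$ and $N$,*

$$\big|t\big(q_{[t]}^N-q_{[t]}^{0,N}\big)-2\mathcal T^{-1}W(t)\big|\le\gamma\,\phi(t)+K\rho_N\sqrt{t\log N}.\tag{4.1}$$

*Proof.* Use the coupling of Lemma 4.2, and fix $\delta\in(0,\delta_0]$. By Lemmas 3.2 and 4.1, w.p.1 for all large $n$ and all $N$,

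$$U_n^\delta\le K\delta\,\phi(n),\qquad G_n^N\le K\rho_N\big(\phi(n)+\sqrt{n\log N}\big).$$

By (2.1), for $t=n$ and large $n,N$, the left side of (4.1) is at most

$$K\big(\delta+\rho_N+o(1)\big)\phi(n)+K\rho_N\sqrt{n\log N}.$$

Letting $\delta\to0$ along a sequence proves (4.1) for integer $t$. Passing from $n$ to $t\in[n,n+1)$ changes the left side by at most

$$\operatorname{diam}Q_{ad}+K\sup_{n\le t\le n+1}|W(t)-W(n)| ,$$

which is $o(\sqrt n)$ w.p.1 by the Borel–Cantelli lemma. ∎

For a sequence $N_n\to\infty$, put $q(t)=q_n^{N_n}$ and $q^0(t)=q_n^{0,N_n}$ when $n\le t<n+1$. The conclusion of Theorem 4.4 of YF is

$$\lim_{t\to\infty}\frac{t\,(q(t)-q^0(t))-2\mathcal T^{-1}W(t)}{(t\log\log t)^{1/2}}=0\quad\text{w.p.1.}\tag{4.2}$$

**Corollary 4.4.** *Assume* (A1)–(A4), *$N_n\to\infty$, and*

$$\rho_{N_n}^2\log N_n=o(\log\log n).\tag{4.3}$$

*Then* (4.2) *holds in the coupling of Theorem* 4.3, *and $q(n)-q^0(n)=O\big((\log\log n/n)^{1/2}\big)$ w.p.1.*

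*Proof.* The last term of (4.1) is $o(\phi(t))$, and $W(t)=O(\phi(t))$ w.p.1. ∎

REMARK. Condition (4.3) holds for every $N_n\to\infty$ if $\rho_N=O((\log N)^{-1/2})$. This includes the exact model $f^N=f$ and every polynomial rate of approximation. It also holds for every scheme satisfying (A2) if $N_n$ is bounded by a power of $\log n$.

It remains to show that the extra term in (4.1) cannot be dropped. The mechanism is the familiar one by which independent rows of an array fluctuate on the scale $\sqrt{n\log n}$; compare Hu and Weber (1992).

**Proposition 4.5.** *There is a problem satisfying* (A1)–(A4), *with Gaussian noise, $N_n=n$ and $\rho_n^2\log n\le\log\log n$ for large $n$, in which* (4.2) *fails on every probability space and for every Brownian motion.*

*Proof.* Let $X=[0,1]$, and let $x_k$ be the fractional part of $k\sqrt2$. These points are distinct and uniformly distributed. Take $Q=\mathbf R$, $Q_{ad}=[-1,1]$, $g=0$, $f(x,q)=q$, and standard normal $\varepsilon_k$. Then $q^*=0$, $\mathcal T=2$, $V=1$ and $S_n=\sum_{k\le n}\varepsilon_k$.

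Put $f^n=f$ if $n$ is odd or $n<8$. For $j\ge3$, assign to the even $n\in[2^j,2^{j+1})$ distinct rows of a Hadamard matrix of order $2^j$. These rows are orthogonal and have entries $\pm1$. Choose a continuous $h_n:X\to[-1,1]$ whose values at $x_1,\dots,x_{2^j}$ form the assigned row, and which vanishes at $x_k$ for $2^j<k\le n$. Set

$$f^n(x,q)=q\,(1+\alpha_nh_n(x)),\qquad \alpha_n=(\log\log n/\log n)^{1/2}.$$

Then (A1)–(A4) hold, $\rho_n\le\alpha_n$, and $q^0(t)=0$.

For the $2^{j-1}$ even indices in the $j$-th block, the sums $\zeta_n=\sum_{k\le n}h_n(x_k)\varepsilon_k$ are independent $N(0,2^j)$ variables. The probability that none exceeds $\sqrt{j2^j}$ is at most $\exp\big(-2^{j-1}P(\varepsilon_1>\sqrt j)\big)$. This is summable in $j$, because $\frac12<\log2$. Since $j2^j\ge\frac12n\log n$, w.p.1 we have $\alpha_n\zeta_n\ge\phi(n)/\sqrt2$ infinitely often.

By Theorem 2.1, $q(n)$ is eventually an interior point and so solves the normal equation. For large even $n$, this gives

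$$n\,q(n)=(1+o(1))(S_n+\alpha_n\zeta_n),\qquad (n-1)\,q(n-1)=S_{n-1}.$$

As $S_n=O(\phi(n))$ and $\varepsilon_n=o(\sqrt n)$ w.p.1, we obtain

$$\limsup_n\frac{n\,q(n)-(n-1)\,q(n-1)}{\phi(n)}\ge\frac1{\sqrt2}\quad\text{w.p.1.}$$

This property depends only on the law of $\{q(n)\}$. It contradicts (4.2), since every Brownian motion satisfies $W(n)-W(n-1)=o(\sqrt n)$ w.p.1. ∎

REMARK. The example meets all the hypotheses of Theorem 4.4 of YF. The step of their proof that fails for it is the passage from a remainder that is small in probability, in their equation (4.1), to one that is small w.p.1.
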